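# Exact Limits of Always-Valid Dynamic Pricing, and Why Online Regularization Cannot Reach Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with exact constants, the best always-valid guarantee on collected revenue in sparse dynamic pricing with binary feedback. Let $R_T$ be the revenue that a policy loses to the oracle on the same $T$ customers. For every policy and almost every demand parameter with a given support,

$$\limsup_{T\to\infty}\frac{R_T}{T^{1/4}(\log\log T)^{3/4}}\ \ge\ 2^{5/4}3^{-3/4}\sqrt{\kappa}\qquad\text{almost surely},$$

where $\kappa$ is an explicit constant of the market. A second exact law covers horizons chosen by the seller. No online Lasso policy attains either bound: every regularization scheme loses a factor of at least $2^{1/4}$, even one tuned with knowledge of the true parameter. The `OORMLP` and `RMLP` policies tie exactly, and can lose a factor of order $(d/s_0)^{1/4}$ when $s_0$ of $d$ features matter. We construct a policy that attains both bounds and keeps logarithmic expected regret. It checks the Lasso against a vanishing fraction of the most recent sales.

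## 1 Introduction

Online sellers price each product from its features and learn what customers will pay from accepted and rejected offers. Such systems are watched continuously and may be stopped at any time, so a useful guarantee has to hold at all times at once. Wang, Wang, Sun and Cheng (2024) formulated this always-valid pricing problem. Their `OORMLP` policy refits a Lasso on the entire sales history in every period, with a regularization level updated online. It was designed to improve on the `RMLP` policy of Javanmard and Nazerzadeh (2019), which periodically discards its data.

The logarithmic regret bounds for these policies concern revenue averaged over the customers' valuations. A seller who stops the process keeps the revenue actually collected, which behaves differently. A price error $\delta$ costs order $\delta^2$ on average, but it changes the outcome of the sale with probability of order $|\delta|$. Errors of order $t^{-1/2}$ therefore produce fluctuations of order $T^{1/4}$.

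This simple count only suggests a scale. It does not say what continuous monitoring costs, and it does not distinguish one reasonable policy from another. We ask: *what exactly is the best always-valid guarantee on collected revenue, and can a well-designed online regularization scheme deliver it?*

### 1.1 Our contributions

We answer the first question exactly and the second in the negative. The obstruction is the reuse of old data. An unlucky run of early customers affects every later full-history estimate, and no choice of penalty level undoes this.

1. Conceptually, we separate two forms of always-validity. At stopping times available to the seller, the optimal regret scale is $(T\log\log T)^{1/4}$. Simultaneously over all times, it is $T^{1/4}(\log\log T)^{3/4}$.
2. Methodologically, we add a short-memory safeguard to `OORMLP`. It intervenes with probability tending to zero, yet makes the policy exactly optimal in both senses (Theorem 3).
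3. Theoretically, we prove sharp lower bounds for all policies (Theorem 1) and strictly larger ones for all online regularization schemes. We also compute the constants of `OORMLP` and `RMLP` (Theorem 2).

The results are asymptotic in $T$ for each fixed dimension. They are proved for independent contexts and noise, a special case of the model of Wang et al. (2024).

### 1.2 Related literature

**Dynamic pricing with demand learning.** Javanmard and Nazerzadeh (2019) bound the expected regret by $O(s_0\log d\log T)$. Xu and Wang (2021) obtain $O(d\log T)$ for adversarial contexts. Simchi-Levi and Wang (2023) study tail risk in pricing experiments under a linear demand model. For bandits, Cowan and Katehakis (2020) and Fan and Glynn (2022) prove limit laws for the pseudo-regret of particular algorithms. We optimize the constant of a limit law over all policies.

**Regularized online statistical learning.** Liu and Song (2025) show that the Lasso is suboptimal for cumulative mean squared error, and repair it by thresholding and refitting on all the data. We also threshold and refit, but our factor $2^{1/4}$ comes from memory rather than shrinkage. Related benefits of short memory appear in iterate averaging (Polyak and Juditsky, 1992) and $H^\infty$ filtering (Hassibi, Sayed and Kailath, 1996). Our safeguard is a limited-translation rule in the spirit of Efron and Morris (1971).

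**Always-valid online decision making.** Iterated-logarithm lower bounds go back to Farrell (1964) for testing. Duchi and Haque (2024) prove them for time-uniform estimation. These bounds control the error at isolated times, whereas revenue depends on the error accumulated along the path. The normalization $T^{1/4}(\log\log T)^{3/4}$ and the number $2^{5/4}3^{-3/4}$ are those of Kiefer's (1967) law for the Bahadur remainder of a sample quantile. The balance between two rare events in Section 5.1 is the mechanism behind that law. Here the number arises as an optimum over adaptive policies. Our treatment of exceptional parameters follows the classical approach to superefficiency (Bahadur, 1964).

## 2 Sparse dynamic pricing problems

### 2.1 Pricing policies

In period $t$ the seller sees a context $x_t\in[-1,1]^d$ and posts a price $p_t\in[0,B]$. She observes $y_t=+1$ if the market value satisfies $v_t\ge p_t$, and $y_t=-1$ otherwise. The *record* $\mathcal D_t$ is the $\sigma$-field generated by her independent random seed and $(x_i,p_i,y_i)_{i\le t}$. A policy chooses $p_t$ measurably from $\mathcal D_{t-1}$ and $x_t$.

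### 2.2 Product market value model

The market value is $v_t=\langle\theta_0,x_t\rangle+\eta_t$. The contexts are i.i.d. with $\mathbb E[x_tx_t^\top]$ positive definite. The noise is i.i.d., independent of the contexts, with known distribution function $F=1-\bar F$. We assume that $F$ has a positive $C^2$ density $f$, and that $\log F$ and $\log\bar F$ have strictly negative second derivatives. Gaussian and logistic noise qualify.

Write $\mathbb R^A$ for the vectors supported in $A\subseteq[d]$, and $\|\cdot\|$ for the Euclidean norm. For a nonempty set $S$ of size $s_0$, unknown to the seller, the parameter lies in

$$\Theta_S=\{\theta:\operatorname{supp}\theta=S,\ \|\theta\|_1<W\}.$$

### 2.3 Pricing function

Let $g(u)$ maximize $p\bar F(p-u)$. It is the unique solution of $pH(p-u)=1$, where the hazard rate $H=f/\bar F$ has positive derivative. Hence $g$ is positive and $C^2$, with $0<g'<1$. We assume $B\ge g(W)$. The derivative of the revenue in $p$ is $\bar F(p-u)(1-pH(p-u))$, so there are constants $c,C>0$ with

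$$c(p-g(u))^2\le g(u)\bar F(g(u)-u)-p\bar F(p-u)\le C(p-g(u))^2\tag{1}$$

for $p\in[0,B]$ and $|u|\le W$. The oracle posts $p_t^*=g(u_t)$, where $u_t=\langle\theta_0,x_t\rangle$.

## 3 Evaluating a pricing policy

### 3.1 Online Lasso policies

Let $\ell_i(\theta)=-\log\mathbb P_\theta(y_i\mid x_i,p_i)$, and let $\mathcal L_{\mathcal W}$ be the average of the $\ell_i$ over a window $\mathcal W$ of consecutive periods. Choose measurably

$$\hat\theta(\mathcal W,A,\lambda)\in\arg\min\{\mathcal L_{\mathcal W}(\theta)+\lambda\|\theta\|_1:\ \theta\in\mathbb R^A,\ \|\theta\|_1\le W\}.$$

A *plug-in policy* posts $p_t=g(\langle\vartheta_t,x_t\rangle)$, where $\vartheta_t$ is $\mathcal D_{t-1}$-measurable and $\|\vartheta_t\|_1\le W$. The first price plays no role in our results.

**Definition 1.** An **online Lasso policy** uses $\vartheta_t=\hat\theta_{t-1}$, where $\hat\theta_t=\hat\theta([1,t],[d],\lambda_t)$ and $\lambda_t\ge0$ is any $\mathcal D_t$-measurable level.

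`OORMLP` is the online Lasso policy with

$$\lambda_t=4u_W\sqrt{2t^{-1}\|\operatorname{diag}\hat\Sigma_t\|_\infty\log(2d/\alpha)},\qquad\hat\Sigma_t=t^{-1}\sum_{i\le t}x_ix_i^\top.\tag{2}$$

Here $u_W$ is a constant of the noise law and $\alpha$ is a confidence budget. `RMLP` uses $\vartheta_t=\hat\theta([2^{j-1},2^j),[d],\lambda)$ for $2^j\le t<2^{j+1}$, with $\lambda=4u_W(2^{1-j}\log d)^{1/2}$. We use only that both levels are $O(t^{-1/2})$.

### 3.2 Always-valid regret

The regret in collected revenue is

$$R_T=\sum_{t\le T}\big(p_t^*\mathbf 1\{v_t\ge p_t^*\}-p_t\mathbf 1\{v_t\ge p_t\}\big).$$

Its expectation is the usual regret. Put $L_T=\log\log(T+16)$ and $c_\star=2^{5/4}3^{-3/4}$. Let $\bar\Phi$ be the standard normal tail, and let $\mathcal T_m$ be the set of almost surely finite $(\mathcal D_t)$-stopping times $\tau\ge m$.

**Definition 2.** A policy has **regret level at least** $\varrho$ at $\theta_0$ if

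$$\limsup_{T\to\infty}\frac{R_T}{T^{1/4}L_T^{3/4}}\ge c_\star\varrho\quad\text{almost surely},\tag{3}$$

and

$$\lim_{m\to\infty}\ \sup_{\tau\in\mathcal T_m}\mathbb P_{\theta_0}\big(R_\tau\ge z(\tau L_\tau)^{1/4}\big)\ge\bar\Phi\Big(\frac{z}{2^{1/4}\varrho}\Big)\quad\text{for all }z>0.\tag{4}$$

It has level **at most** $\varrho$ if both inequalities are reversed, and level **exactly** $\varrho$ if both are equalities.

The two scales differ because the seller cannot observe $R_T$, and so cannot stop at its peaks.

### 3.3 The market constant

Put $J(z)=f(z)^2/(F(z)\bar F(z))$ and $\omega(u)=g(u)^2g'(u)f(g(u)-u)$. With $u=\langle\theta,x\rangle$, define

$$I_\theta=\mathbb E[J(g(u)-u)\,xx^\top],\qquad N_\theta(h)=\mathbb E[\omega(u)\,|\langle x,h\rangle|],$$

$$\kappa_A(\theta)=\max\{N_\theta(h):h\in\mathbb R^A,\ h^\top I_\theta h=1\}.$$

The matrix $I_\theta$ is the Fisher information at oracle prices. The norm $N_\theta(h)$ is, to first order, the regret variance per period caused by a parameter error $h$. Both are continuous in $\theta$. We omit the argument when $\theta=\theta_0$.

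## 4 The `SORMLP` algorithm

**Algorithm 1: Safeguarded Online Regularized Maximum Likelihood Pricing.** Set $\vartheta_1=0$. In each period $t\ge2$:

1. **Learning.** Compute the online Lasso estimate $\hat\theta_{t-1}$ with level (2). Set $\hat S_t=\{j:|\hat\theta_{t-1,j}|>t^{-1/4}\}$.
2. **Forgetting.** Let $\mathcal W_t$ consist of the last $\lceil(t-1)/\sqrt{L_t}\rceil$ periods. Compute $\tilde\theta_t=\hat\theta(\mathcal W_t,\hat S_t,0)$.
3. **Safeguard.** Let $\vartheta_t$ be the projection of $\hat\theta_{t-1}$ onto the Euclidean ball with center $\tilde\theta_t$ and radius $\rho_t=t^{-1/2}L_t^{3/8}$.
4. **Pricing.** Post $g(\langle\vartheta_t,x_t\rangle)$ and record the outcome.

Each period requires two convex programs. The vector $\vartheta_t$ is a convex combination of their solutions, so $\|\vartheta_t\|_1\le W$.

The radius lies between two scales. It exceeds the typical error $t^{-1/2}L_t^{1/4}$ of the short window, so the safeguard is usually inactive. It is below the size $t^{-1/2}L_t^{1/2}$ of the rare errors that determine the regret level.

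## 5 Always-validity and regret analysis

### 5.1 Design principle

This subsection is informal. All proofs are in the Supplement.

Given the record, $R_T$ is approximately normal with variance $\sum_{t\le T}N(\vartheta_t-\theta_0)$. Suppose $\vartheta_t$ is fitted on a window $\mathcal W_t$. Customer $i$ then enters the accumulated error with weight

$$c_i(T)=\sum_{2\le t\le T:\ i\in\mathcal W_t}\frac1{|\mathcal W_t|},\qquad\text{and we put}\quad\Gamma_T=\sum_ic_i(T)^2.\tag{5}$$

The weights sum to $T-1$, so $\Gamma_T$ is smallest when they are equal. The full history gives $c_i(T)\approx\log(T/i)$ and $\Gamma_T\approx2T$. A short window gives $c_i(T)\approx1$ and $\Gamma_T\approx T$.

A large regret needs two rare events. The variance must reach $a(TL_T)^{1/2}$ for some $a$, and the unobserved valuations must then push $R_T$ to $rT^{1/4}L_T^{3/4}$. If $\Gamma_T\approx\gamma T$, the joint probability is about

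$$\exp\Big\{-L_T\Big(\frac{a^2}{2\gamma\kappa^2}+\frac{r^2}{2a}\Big)\Big\}.$$

Such events recur forever when the bracket can be made smaller than one, that is, when $r<c_\star\gamma^{1/4}\sqrt\kappa$.

### 5.2 A lower bound for every policy

**Theorem 1 (Limit of always-valid pricing).** *Fix any policy and any nonempty $S\subseteq[d]$. For Lebesgue-almost every $\theta_0\in\Theta_S$, the regret level is at least $\sqrt{\kappa_S}$.*

The policy may know $S$ and the context law, may randomize, and need not be a plug-in policy. Any boundary asymptotic to $rT^{1/4}L_T^{3/4}$ with $r<c_\star\sqrt{\kappa_S}$ is crossed with probability one, so no confidence budget makes it valid. A null set must be excluded, since a policy that always plugs in one fixed parameter has zero regret there.

### 5.3 A lower bound for online regularization

**Theorem 2 (Limit of online regularization).** *For every $\theta_0\in\Theta_S$:*

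*(a) Every online Lasso policy has regret level at least $2^{1/4}\sqrt{\kappa_S}$, even if its regularization scheme depends on $\theta_0$.*

*(b) `OORMLP` and `RMLP` both have regret level exactly $2^{1/4}\sqrt{\kappa_{[d]}}$.*

**Remark 1 (Comparison of `OORMLP` and `RMLP`).** By this criterion, using all past data gains nothing over restarting at doubling times. Both policies lose $2^{1/4}$ by weighting customers unequally. They lose a further $\sqrt{\kappa_{[d]}/\kappa_S}$ because a penalty of order $t^{-1/2}$ cannot suppress irrelevant features during rare fluctuations.

Indeed, expansion (S9) and the law of the iterated logarithm show that the error of `OORMLP` exceeds every multiple of $t^{-1/2}$ infinitely often. On an unbounded horizon, the radius in Theorem 1 of Wang et al. (2024) therefore needs an iterated-logarithm term, in line with Duchi and Haque (2024). Our proofs do not use that theorem.

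### 5.4 Regret analysis of `SORMLP`

**Theorem 3 (Optimality of `SORMLP`).** *For every nonempty $S$ and every $\theta_0\in\Theta_S$, `SORMLP` has regret level exactly $\sqrt{\kappa_S}$. Moreover,*

$$\mathbb P(\vartheta_t\ne\hat\theta_{t-1})\to0,\qquad\mathbb E\|\vartheta_t-\hat\theta_{t-1}\|^2=o(1/t),\qquad\mathbb ER_T=O(\log T).$$

Thus both constants in Theorem 1 are sharp, and one policy attains them without knowing the support.

## 6 Examples

**Example 6.1 (One product).** Take $d=1$, $x_t=1$ and standard logistic noise. Let $q$ be the oracle's sale probability. Then $p^*=1/(1-q)$, $g'=q$ and $f=J=q(1-q)$ at the oracle price. Hence $\kappa=(r^*)^{3/2}$, where $r^*=p^*q$ is the oracle's expected revenue per customer. The limit superior in (3) equals $c_\star(r^*)^{3/4}$ for `SORMLP` and $2^{1/4}c_\star(r^*)^{3/4}$ for `OORMLP`.

**Example 6.2 (Dummy variables).** Let $x_t$ be uniform on the $d$ coordinate vectors. By Cauchy–Schwarz,

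$$\kappa_A^2=\frac1d\sum_{j\in A}\frac{\omega(\theta_{0,j})^2}{J(g(\theta_{0,j})-\theta_{0,j})}.$$

The summands lie between positive constants that depend only on $F$ and $W$. So the level of `OORMLP` and `RMLP` exceeds the optimum by a factor of order $(d/s_0)^{1/4}$.

# Supplement: proofs

## S1 Notation and tools

Constants $c,C>0$ are nonrandom and independent of time. In almost sure statements, the constant in $O(\cdot)$ may be random. Put

$$b_T=(TL_T)^{1/2},\qquad\psi_T=(b_TL_T)^{1/2}=T^{1/4}L_T^{3/4}.$$

Let $n_k$ be the least power of two with $n_k\ge k!$. Then $k/2\le n_k/n_{k-1}\le2k$ and $L_{n_k}\sim\log k$.

We use four standard facts.

**(F1)** A martingale with bounded increments and predictable quadratic variation at most $CA_T$ is almost surely $O(1+A_T^{0.6})$. This follows from martingale convergence and Kronecker's lemma. In particular, if bounded nonnegative adapted variables have conditional means summing to $A_T$, their sum is $A_T+O(1+A_T^{0.6})$.

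**(F2)** Let $X_t$ be the partial sums of independent centered variables bounded by $B$, with $\operatorname{Var}X_T=s^2$. The Bernstein and Berry–Esseen inequalities give, for $z>0$,

$$\mathbb P\Big(\max_{t\le T}X_t\ge z\Big)\le e^{-z^2/(2s^2+Bz)},\qquad\sup_x|\mathbb P(X_T\ge xs)-\bar\Phi(x)|\le CB/s.$$

Kolmogorov's lower bound states that for each $\epsilon>0$ there is $C_\epsilon$ with $\mathbb P(X_T\ge xs)\ge e^{-(1+\epsilon)x^2/2}$ whenever $C_\epsilon\le x\le s/(C_\epsilon B)$ (Stout, 1974, Theorem 5.2.2).

**(F3)** An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z>0$ with probability at most $e^{-z^2/(2s^2)}$.

**(F4)** Let $X_i$ be i.i.d. bounded centered vectors with covariance $I$. On an enlarged probability space there are i.i.d. standard Gaussian vectors $G_i$ with $\sum_{i\le T}(X_i-I^{1/2}G_i)=O(T^{1/3})$ almost surely (Einmahl, 1989).

## S2 From price errors to regret

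With $F^*=F(g(u)-u)$ and $\bar F^*=1-F^*$, define

$$\sigma^2(p,u)=\begin{cases}g(u)^2F^*\,\big(1-F^*/F(p-u)\big),&p\ge g(u),\\ g(u)^2\bar F^*\,\big(1-\bar F^*/\bar F(p-u)\big),&p\le g(u).\end{cases}$$

Uniformly over $p\in[0,B]$ and $|u|\le W$, with $\delta=p-g(u)$,

$$c|\delta|\le\sigma^2(p,u)=g(u)^2f(g(u)-u)|\delta|+O(\delta^2).\tag{S1}$$

Also, whenever $|u\pm\epsilon|\le W$,

$$\sigma^2(p,u+\epsilon)+\sigma^2(p,u-\epsilon)\ge2\omega(u)|\epsilon|-C\epsilon^2.\tag{S2}$$

Indeed, $\sigma^2$ increases as $p$ moves away from the optimal price. So it suffices to consider $p$ between $g(u-\epsilon)$ and $g(u+\epsilon)$, where (S1) gives the claim.

Write $\delta_t=p_t-p_t^*$ and

$$V_T=\sum_{t\le T}\sigma^2(p_t,u_t),\quad Q_T=\sum_{t\le T}\delta_t^2,\quad U_T=\mathbb E[R_T\mid\mathcal D_\infty],\quad M_T=R_T-U_T.$$

**Lemma S1.** *For any policy, the increments of $M_T$ are, given $\mathcal D_\infty$, independent, centered and bounded by $B$. The conditional variance $\tilde V_T$ of $M_T$ is $\mathcal D_T$-measurable. Almost surely,*

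$$\tilde V_T=V_T+O(1+V_T^{0.6}),\qquad\inf_TU_T>-\infty,\qquad U_T=O(1+Q_T).$$

*Proof.* Generate each $y_t$ first. Then draw $v_t$ from its law given $(x_t,p_t,y_t)$, using a fresh uniform variable. These uniform variables never affect the record, which proves conditional independence.

If $p_t\ge p_t^*$, the regret increment is $-\delta_t$ after a sale. After a refusal it is $p_t^*$ times a Bernoulli variable with mean $1-F^*/F(p_t-u_t)$.

If $p_t<p_t^*$, the increment is zero after a refusal. After a sale it is $-p_t$ plus $p_t^*$ times a Bernoulli variable with mean $\bar F^*/\bar F(p_t-u_t)$.

Averaging the conditional variance over $y_t$ gives $\sigma^2(p_t,u_t)$, so (F1) yields the formula for $\tilde V_T$. In all four cases the increment of $U_T$ is at most $C|\delta_t|$ in absolute value. By (1), its average over $y_t$ lies in $[c\delta_t^2,C\delta_t^2]$. By (F1), $U_T$ is therefore within $O(1+Q_T^{0.6})$ of $[cQ_T,CQ_T]$. ∎

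Let $\mathcal E=\{\sup_TV_T/\psi_T^2<\infty\}$. For $K>0$, consider two properties.

**Low($K$).** For $\beta\in\{0,2/3\}$ and $0<a<K\sqrt{2(1-\beta)}$, almost surely on $\mathcal E$,

$$\sum_kk^{-\beta}\,\mathbf 1\{V_{n_k}\ge ab_{n_k}\}=\infty.\tag{S3}$$

**Up($K$).** Almost surely $Q_T=o(T^{1/4})$ and $V_T\le Z_T+o(b_T)$. Here $Z_T\ge0$ are random variables, possibly on an enlarged space, with

$$\limsup_TL_T^{-1}\log\mathbb P(Z_T\ge ab_T)\le-\frac{a^2}{2K^2}\qquad\text{for all }a>0.\tag{S4}$$

**Lemma S2.** *Low($K$) implies regret level at least $\sqrt K$. Up($K$) implies regret level at most $\sqrt K$.*

*Proof.* **Lower bound in (3).** Condition on $\mathcal D_\infty$. Since $U_T$ is bounded below, it suffices to treat $M_T$.

Off $\mathcal E$, we have $\tilde V_T/\psi_T^2\to\infty$ along a subsequence. For every $r$, Berry–Esseen shows that the probability of $M_T\ge r\psi_T$ tends to $1/2$ along it. The zero–one law gives $\limsup M_T/\psi_T=\infty$.

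On $\mathcal E$, we have $\tilde V_{n_{k-1}}=O(\psi_{n_{k-1}}^2)=o(b_{n_k})$. Bernstein's inequality and Borel–Cantelli give, for all large $k$,

$$|M_{n_{k-1}}|\le\psi_{n_{k-1}}\log k=o(\psi_{n_k}).$$

Fix $0<a<K\sqrt{2/3}$ and $0<\beta'<2/3$, and consider the indices $k$ with $V_{n_k}\ge ab_{n_k}$. The independent increments $M_{n_k}-M_{n_{k-1}}$ then have variances $s_k^2\ge(1-o(1))ab_{n_k}$. By Kolmogorov's bound, for large $k$ each exceeds $s_k\sqrt{2\beta'\log k}$ with probability at least $k^{-2/3}$. By (S3) and the second Borel–Cantelli lemma, this happens infinitely often.

Thus $\limsup M_T/\psi_T\ge\sqrt{2\beta'a}$. The supremum of the right side is $\big(\tfrac43\sqrt{2/3}\,K\big)^{1/2}=c_\star\sqrt K$.

**Lower bound in (4).** We have $\limsup\tilde V_T/b_T\ge\sqrt2K$ almost surely. On $\mathcal E$ this follows from (S3) with $\beta=0$, and off $\mathcal E$ it is immediate. So for $0<a<\sqrt2K$, the time $\tau_m=\min\{T\ge m:\tilde V_T\ge ab_T\}$ belongs to $\mathcal T_m$. Conditional Berry–Esseen, $\inf U_T>-\infty$ and Fatou's lemma give

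$$\liminf_m\mathbb P\big(R_{\tau_m}\ge z\sqrt{b_{\tau_m}}\big)\ge\bar\Phi(z/\sqrt a).$$

Let $a\uparrow\sqrt2K$.

**Upper bound in (4).** Apply (S4) and Borel–Cantelli along $T_j=\lceil q^j\rceil$, with $q>1$. Since $V_T$ is nondecreasing, letting $q\downarrow1$ gives $\limsup V_T/b_T\le\sqrt2K$. Lemma S1 now gives $\tilde V_T=V_T+o(b_T)$ and $U_T=o(T^{1/4})$.

Use Berry–Esseen if $\tilde V_T\to\infty$, and Chebyshev's inequality otherwise. Almost surely,

$$\limsup_T\mathbb P\big(R_T\ge z\sqrt{b_T}\mid\mathcal D_\infty\big)\le\bar\Phi\big(z/(2^{1/4}\sqrt K)\big).$$

For $\tau\in\mathcal T_m$, the probability in (4) is at most $\mathbb E\sup_{T\ge m}\mathbb P(R_T\ge z\sqrt{b_T}\mid\mathcal D_\infty)$. Bounded convergence finishes this part.

**Upper bound in (3).** Let $r>c_\star\sqrt K$. Then

$$\min_{a>0}\Big\{\frac{a^2}{2K^2}+\frac{r^2}{2a}\Big\}=\Big(\frac r{c_\star\sqrt K}\Big)^{4/3}>1.$$

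Choose $\epsilon>0$ with $a^2/(2K^2)+r^2/(2(a+2\epsilon))\ge1+2\epsilon$ for all $a\ge0$. By Bernstein's inequality, almost surely for all large $T$,

$$\mathbb P\Big(\max_{t\le T}M_t\ge r\psi_T\,\Big|\,\mathcal D_\infty\Big)\le\exp\Big\{-\frac{r^2L_T}{2(Z_T/b_T+\epsilon)}\Big\}.$$

Split the range of $Z_T/b_T$ into finitely many intervals of length $\epsilon$ and a half-line on which $a^2/(2K^2)\ge1+2\epsilon$. By (S4), the right side has expectation at most $e^{-(1+\epsilon)L_T}$ for large $T$. This is summable along $T_j$, so the conditional probabilities are almost surely summable along $T_j$.

Borel–Cantelli gives $\limsup M_T/\psi_T\le rq^{1/4}$. Let $q\downarrow1$ and $r\downarrow c_\star\sqrt K$. ∎

## S3 Proof of Theorem 1

We prove Low($\kappa_S(\theta)$) for almost every $\theta$. Fix $\beta\in\{0,2/3\}$, a rational $a>0$ and a rational $h\in\mathbb R^S$. Fix a rational ball $\mathcal O\subset\mathbb R^S$ whose closure lies in the open set

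$$\{\theta\in\Theta_S:\ N_\theta(h)>a,\ h^\top I_\theta h<2(1-\beta)\}.$$

Every $\theta$ with $a<\kappa_S(\theta)\sqrt{2(1-\beta)}$ lies in such a ball for some $h$. There are countably many choices, so it suffices to prove (S3) for almost every $\theta\in\mathcal O$.

Put $h_k=h\sqrt{L_{n_k}/n_k}$ and

$$E_k(\theta)=\Big\{\sum_{n_{k-1}<t\le n_k}\sigma^2(p_t,\langle\theta,x_t\rangle)\ge ab_{n_k}\Big\}.$$

Let $\chi_k(\theta)$ be the indicator that $\mathbb P_\theta(E_k(\theta)\mid\mathcal D_{n_{k-1}})\ge k^{-(1-\beta)}$. We define this conditional probability by running the policy forward from the given record. It is then jointly measurable in $\theta$ and the record.

**Lemma S3.** *For all large $k$, every $\theta\in\mathcal O$ and every record up to time $n_{k-1}$, we have $\chi_k(\theta)+\chi_k(\theta+2h_k)\ge1$.*

*Proof.* Write $n=n_k$, $\bar\theta=\theta+h_k$, $\theta^\pm=\bar\theta\pm h_k$, $\bar u_t=\langle\bar\theta,x_t\rangle$ and $\epsilon_t=\langle h_k,x_t\rangle$. All probabilities are conditional on the given record, and all sums start at $n_{k-1}+1$. Error terms are uniform in $\theta$ and the record.

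Let $\tau$ be the first $t\le n$ with $\sum_{i\le t}|p_i-g(\bar u_i)|\ge n^{3/4}$, or $n$ if there is none. Define

$$E^\pm=\Big\{\sum_{t\le\tau}\sigma^2(p_t,\bar u_t\pm\epsilon_t)\ge ab_n\Big\}\subseteq E_k(\theta^\pm).$$

If the threshold $n^{3/4}$ is reached, both events hold by (S1), because $\sum_{t\le n}|\epsilon_t|=O(b_n)=o(n^{3/4})$. Otherwise $\tau=n$. By (S2) and Chebyshev's inequality for the i.i.d. contexts, the two sums then add up to at least

$$2\sum_{t\le n}\omega(\bar u_t)|\epsilon_t|-O(L_n)=2b_n\big(N_{\bar\theta}(h)+o_{\mathbb P}(1)\big).$$

Hence $\mathbb P_{\bar\theta}(E^+\cup E^-)\to1$. Fix a sign with $\mathbb P_{\bar\theta}(E^\pm)\ge1/2-o(1)$.

Let $\Lambda$ be the log-likelihood ratio of $\bar\theta$ to $\theta^\pm$ over the periods $n_{k-1}<t\le\tau$. Its increments are $O(\|h_k\|)$. Under $\mathbb P_{\bar\theta}$, their means given the past, $x_t$ and $p_t$ are

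$$\tfrac12J(p_t-\bar u_t)\epsilon_t^2+O(\|h_k\|^3).$$

The function $J$ is Lipschitz on bounded sets, and $\sum_{t\le\tau}|p_t-g(\bar u_t)|\le n^{3/4}+B$. So these means sum to at most

$$\tfrac12\sum_{t\le n}J(g(\bar u_t)-\bar u_t)\epsilon_t^2+o(1)=L_n\big(\tfrac12h^\top I_{\bar\theta}h+o_{\mathbb P}(1)\big).$$

The martingale part of $\Lambda$ has variance $O(L_n)$. Therefore, for some fixed $\epsilon>0$, we have $\Lambda\le(1-\beta-\epsilon)L_n$ with $\mathbb P_{\bar\theta}$-probability tending to one. Changing measure on $\mathcal D_\tau$ gives

$$\mathbb P_{\theta^\pm}(E^\pm)=\mathbb E_{\bar\theta}[e^{-\Lambda}\mathbf 1_{E^\pm}]\ge\tfrac13e^{-(1-\beta-\epsilon)L_n}\ge k^{-(1-\beta)}$$

for large $k$. ∎

The unfavorable parameter in Lemma S3 depends on $k$ and on the record. To remove this dependence, let $\mu$ be the finite measure $d\theta\,\mathbb P_\theta$ on pairs consisting of $\theta\in\mathcal O$ and an infinite record. We claim that every measurable set $\mathcal G$ satisfies

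$$\liminf_k\int_{\mathcal G}\chi_k\,d\mu\ge\tfrac12\mu(\mathcal G).\tag{S5}$$

First let $\mathcal G=\mathcal A\times\mathcal H$, with $\mathcal A$ Borel and $\mathcal H\in\mathcal D_m$ for some $m$. Put $\varphi_k(\theta)=\mathbb E_\theta[\mathbf 1_{\mathcal H}\chi_k(\theta)]$. On $\mathcal D_{n_{k-1}}$, the Kullback–Leibler divergence between $\mathbb P_\theta$ and $\mathbb P_{\theta+2h_k}$ is at most $Cn_{k-1}\|h_k\|^2=O(\log k/k)$. Pinsker's inequality and Lemma S3 give, uniformly in $\theta$,

$$\varphi_k(\theta)+\varphi_k(\theta+2h_k)\ge\mathbb P_\theta(\mathcal H)-o(1).$$

Integrate over $\mathcal A$. The two integrals on the left differ by at most the volume of $\mathcal A\triangle(\mathcal A+2h_k)$, which tends to zero. This proves (S5) for such rectangles and their finite disjoint unions. These unions form an algebra generating the product $\sigma$-field, so they approximate every $\mathcal G$ in $\mu$-measure. Since $0\le\chi_k\le1$, (S5) follows.

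Now take $\mathcal G=\{\sum_k\chi_k/k\le j\}$ for an integer $j$. Then $\sum_kk^{-1}\int_{\mathcal G}\chi_k\,d\mu<\infty$, and (S5) forces $\mu(\mathcal G)=0$. Thus, for almost every $\theta\in\mathcal O$, almost surely,

$$\sum_kk^{-\beta}\,\mathbb P_\theta(E_k(\theta)\mid\mathcal D_{n_{k-1}})\ge\sum_k\chi_k(\theta)/k=\infty.$$

By (F1), $\sum_kk^{-\beta}\mathbf 1_{E_k(\theta)}=\infty$, which implies (S3). Lemma S2 completes the proof. ∎

## S4 Proofs of Theorems 2 and 3

Fix $\theta_0\in\Theta_S$. Call nonrandom intervals $\mathcal W_t\subseteq[1,t-1]$, $t\ge2$, *$\gamma$-windows* if $|\mathcal W_t|\ge ct/\sqrt{L_t}$ and, in the notation of (5),

$$\limsup_T\Gamma_T/T=\lim_k\Gamma_{n_k}/n_k=\gamma.$$

There are three cases of interest.

- **Full history: $\gamma=2$.** Here $c_i(T)=\sum_{m=i}^{T-1}1/m$, and $\Gamma_T/T\to\int_0^1\log^2x\,dx=2$.
- **`RMLP`: $\gamma=2$.** Write $T=(1+r)2^j$ with $0\le r<1$. The weights equal $2$ for $i<2^{j-1}$, equal $2r+2^{1-j}$ on $[2^{j-1},2^j)$, and vanish afterwards. So $\Gamma_T/T=2(1+r^2)/(1+r)+o(1)$. The leading term is at most $2$, with equality at powers of two.
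- **`SORMLP`: $\gamma=1$.** As $i\to\infty$, period $i$ belongs to $(1+o(1))i/\sqrt{L_i}$ windows, each of length $(1+o(1))i/\sqrt{L_i}$. All are used by time $(1+o(1))i$. Hence $\Gamma_T/T\to1$.

For i.i.d. standard Gaussian vectors $G_i\in\mathbb R^d$, let $\bar G_t$ be their average over $\mathcal W_t$. For a unit vector $e$, put $\bar G_t^\perp=\bar G_t-\langle e,\bar G_t\rangle e$. For constants $\kappa,C_1>0$, define

$$Z_T=\kappa\sum_{t=2}^T\|\bar G_t\|,\qquad Y_T=\sum_{t=2}^T\big(\kappa\langle e,\bar G_t\rangle-C_1\|\bar G_t^\perp\|\big).$$

**Lemma S4.** *For $\gamma$-windows and $K=\kappa\sqrt\gamma$, the variables $Z_T$ satisfy (S4). For $\beta$ and $a$ as in Low($K$), (S3) holds almost surely with $Y$ in place of $V$.*

*Proof.* We have

$$\mathbb E\sum_{t=2}^T\|\bar G_t\|\le\sum_{t=2}^T\sqrt{d/|\mathcal W_t|}=O(\sqrt T\,L_T^{1/4})=o(b_T).\tag{S6}$$

Replacing $(G_i)$ by $(G_i')$ changes $Z_T$ by at most $\kappa\sum_ic_i(T)\|G_i-G_i'\|$. So $Z_T$ is $\kappa\sqrt{\Gamma_T}$-Lipschitz, and (F3) gives (S4).

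Let $Y_k'$ be $Y_{n_k}$ with $G_i$ replaced by zero for $i\le n_{k-1}$. The $Y_k'$ are independent. Moreover, $|Y_{n_k}-Y_k'|\le CZ_k^\circ$, where $Z_k^\circ$ is $Z_{n_k}$ with $G_i$ replaced by zero for $i>n_{k-1}$. Since $c_i(T)\le C\sqrt{L_T}\log(T/i)$,

$$\sum_{i\le n_{k-1}}c_i(n_k)^2=O(n_kk^{-1}\log^3k)=o(n_k).$$

So $Z_k^\circ$ has Lipschitz constant $o(\sqrt{n_k})$, and its mean is $o(b_{n_k})$ as in (S6). By (F3) and Borel–Cantelli, $Z_k^\circ=o(b_{n_k})$ almost surely.

The linear part of $Y_k'$ is centered normal with variance $(K^2+o(1))n_k$. The subtracted part is independent of it and has mean $o(b_{n_k})$. Take $a<a'<a''<K\sqrt{2(1-\beta)}$. For large $k$, the subtracted part is below $(a''-a')b_{n_k}$ with probability at least $1/2$. Hence

$$\mathbb P(Y_k'\ge a'b_{n_k})\ge k^{-a''^2/(2K^2)-o(1)}\ge k^{-(1-\beta)}.$$

By (F1), $\sum_kk^{-\beta}\mathbf 1\{Y_k'\ge a'b_{n_k}\}=\infty$ almost surely, and the claim follows. ∎

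**Lemma S5.** *The following hold under any policy.*

*(a) Let $\mathcal W$ be a nonrandom window of $n$ periods, $A\supseteq S$ a fixed set, and $0\le\lambda\le C_0n^{-1/2}$. Then, for all $z>0$,*

$$\mathbb P\big(n\|\hat\theta(\mathcal W,A,\lambda)-\theta_0\|^2\ge z\big)\le Ce^{-cz}.$$

*(b) There are i.i.d. standard Gaussian vectors $G_i$ with the following property. For $\gamma$-windows, almost surely on $\{V_T=O(T^{0.55})\}$, uniformly over $\|\Delta\|\le t^{-1/3}$,*

$$\nabla\mathcal L_{\mathcal W_t}(\theta_0+\Delta)=I\Delta-I^{1/2}\bar G_t+O(t^{-0.6}).\tag{S7}$$

*Proof.* (a) Let $\Delta$ be the error and $\hat\Sigma$ the average of $x_ix_i^\top$ over the window. On the $\ell_1$ ball, $\nabla^2\ell_i\succeq c\,x_ix_i^\top$. Comparing the objective at the estimate and at $\theta_0$ gives

$$c\,\Delta^\top\hat\Sigma\Delta\le\big(\|\nabla\mathcal L_{\mathcal W}(\theta_0)\|+\lambda\sqrt d\big)\|\Delta\|.$$

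The scores are bounded martingale differences, so Azuma's inequality gives $\sqrt n\|\nabla\mathcal L_{\mathcal W}(\theta_0)\|$ a sub-Gaussian tail. By Hoeffding's inequality, the least eigenvalue of $\hat\Sigma$ is at least $c$ except with probability $Ce^{-cn}$. This exception is absorbed in the bound, because only $z\le4W^2n$ matters.

(b) Write $-\nabla\ell_i(\theta_0)=\xi_i(p_i)x_i$, where

$$\xi_i(p)=\frac{f(p-u_i)}{\bar F(p-u_i)}\mathbf 1\{v_i\ge p\}-\frac{f(p-u_i)}{F(p-u_i)}\mathbf 1\{v_i<p\}.$$

The vectors $\xi_i(p_i^*)x_i$ are i.i.d., bounded and centered, with covariance $I$. Apply (F4) to them.

The vectors $(\xi_i(p_i)-\xi_i(p_i^*))x_i$ are martingale differences for the filtration that includes past valuations. Their conditional second moments are at most $C|\delta_i|$, and $\sum_{i\le T}|\delta_i|\le CV_T$ by (S1). Next, the average of $\nabla^2\ell_i(\theta_0)$ over $y_i$ is

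$$J(p_i-u_i)x_ix_i^\top=J(p_i^*-u_i)x_ix_i^\top+O(|\delta_i|).$$

On the stated event, (F1) therefore gives

$$-\sum_{i\le T}\nabla\ell_i(\theta_0)=I^{1/2}\sum_{i\le T}G_i+O(T^{1/3}),\qquad\sum_{i\le T}\nabla^2\ell_i(\theta_0)=TI+O(T^{0.6}).$$

Take differences between the ends of $\mathcal W_t$ and divide by its length. The third derivatives of $\ell_i$ are bounded, so Taylor's formula gives (S7). ∎

For a plug-in policy, put $\Delta_t=\vartheta_t-\theta_0$ and $\bar\sigma_t^2=\mathbb E[\sigma^2(p_t,u_t)\mid\mathcal D_{t-1}]$. By (S1), the positivity of $g'$ and the positive definiteness of $\mathbb E[xx^\top]$,

$$c\|\Delta_t\|\le\bar\sigma_t^2=N(\Delta_t)+O(\|\Delta_t\|^2).\tag{S8}$$

By (F1), if either $V_T$ or $\sum_{t\le T}\bar\sigma_t^2$ is $O(T^{0.55})$, then so is the other, and they differ by $o(b_T)$.

### Proof of Theorems 2(b) and 3

Take $A=[d]$ for `OORMLP` and `RMLP`, and $A=S$ for `SORMLP`. In the first two cases let $\check\theta_t=\vartheta_t$. In the third let $\check\theta_t=\hat\theta(\mathcal W_t,S,0)$. Lemma S5(a) and Borel–Cantelli give $\|\check\theta_t-\theta_0\|=O(t^{-1/2}\log t)$ almost surely.

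For `SORMLP`, the same lemma gives $\mathbb P(\hat S_t\ne S)\le Ce^{-c\sqrt t}$. So eventually $\tilde\theta_t=\check\theta_t$ and $\|\vartheta_t-\check\theta_t\|\le\rho_t$.

In all three cases, then, $Q_T=O(\log^3T)$ and $V_T=O(T^{0.55})$. The $\ell_1$ constraint is eventually inactive, so the coordinates of $\nabla\mathcal L_{\mathcal W_t}(\check\theta_t)$ in $A$ are $O(t^{-1/2})$. Let $\Pi_A$ be the orthogonal projection onto $\mathbb R^A$ for the inner product defined by $I$. Then (S7) yields

$$\check\theta_t-\theta_0=\Pi_AI^{-1/2}\bar G_t+O(t^{-1/2}).\tag{S9}$$

Since $\sum_{t\le T}\rho_t=o(b_T)$, (S8) gives

$$V_T=\sum_{t=2}^TN(\Pi_AI^{-1/2}\bar G_t)+o(b_T).$$

Let $h^*$ attain $\kappa_A$, and set $e=I^{1/2}h^*$. Projection does not increase the $I$-norm, so each summand is at most $\kappa_A\|\bar G_t\|$. Also

$$\Pi_AI^{-1/2}\bar G_t=\langle e,\bar G_t\rangle h^*+\Pi_AI^{-1/2}\bar G_t^\perp,$$

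so each summand is at least $\kappa_A\langle e,\bar G_t\rangle-C_1\|\bar G_t^\perp\|$. With $\kappa=\kappa_A$, we obtain

$$Y_T-o(b_T)\le V_T\le Z_T+o(b_T).$$

Lemmas S4 and S2 show that the regret level is exactly $\gamma^{1/4}\sqrt{\kappa_A}$. This is the asserted value in each case.

For the remaining claims about `SORMLP`, put $X_t=\|\hat\theta_{t-1}-\tilde\theta_t\|$. Lemma S5(a) and the bound on $\mathbb P(\hat S_t\ne S)$ give $\mathbb EX_t^8\le CL_t^2t^{-4}$. Since $\|\vartheta_t-\hat\theta_{t-1}\|=(X_t-\rho_t)_+$,

$$\mathbb P(\vartheta_t\ne\hat\theta_{t-1})\le\frac{\mathbb EX_t^8}{\rho_t^8}\le\frac C{L_t},\qquad\mathbb E\|\vartheta_t-\hat\theta_{t-1}\|^2\le\frac{\mathbb EX_t^8}{\rho_t^6}\le\frac C{tL_t^{1/4}}.$$

Together with Lemma S5(a) for $\hat\theta_{t-1}$, this gives $\mathbb E\|\Delta_t\|^2\le C/t$. By (1), $\mathbb ER_T=O(\log T)$. ∎

### Proof of Theorem 2(a)

Use the full-history windows. Define

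$$\operatorname{pen}(z)=\sum_{j\in S}\operatorname{sign}(\theta_{0,j})z_j+\sum_{j\notin S}|z_j|,\qquad\Psi_\lambda(w)=\arg\min_z\big\{\tfrac12z^\top Iz-\langle w,z\rangle+\lambda\operatorname{pen}(z)\big\}.$$

By strong convexity, $\Psi_\lambda$ is Lipschitz with a constant independent of $\lambda$. The function $\operatorname{pen}$ is positively homogeneous, and $\operatorname{pen}(h+z)=\operatorname{pen}(h)+\operatorname{pen}(z)$ for $h\in\mathbb R^S$. Consequently, with $\zeta=\Psi_1(0)$,

$$\Psi_\lambda(Ih)=h+\lambda\zeta\qquad(h\in\mathbb R^S,\ \lambda\ge0).\tag{S10}$$

So the penalty can move an error in $\mathbb R^S$ in one fixed direction only.

Let $h^*$ attain $\kappa_S$. By Hahn–Banach, there is a linear functional $\phi$ on $\mathbb R^d$ with $|\phi|\le N$ and $\phi(h^*)=\kappa_S$. Replacing $(h^*,\phi)$ by $(-h^*,-\phi)$ if necessary, assume $\phi(\zeta)\ge0$. Put $e=I^{1/2}h^*$.

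On $\mathcal E$, expansion (S7) applies. We claim that almost surely on $\mathcal E$, for a nonrandom $C_1$,

$$\bar\sigma_t^2\ge\kappa_S\langle e,\bar G_t\rangle-C_1\|\bar G_t^\perp\|-O(t^{-0.6}).\tag{S11}$$

If $\|\Delta_t\|>t^{-1/3}$, this follows for large $t$ from (S8), because $\|\bar G_t\|=O(t^{-1/2}\log t)$.

Suppose instead that $\|\Delta_t\|\le t^{-1/3}$ and $t$ is large. The $\ell_1$ constraint is inactive, and $\|\theta\|_1=\|\theta_0\|_1+\operatorname{pen}(\theta-\theta_0)$ near $\vartheta_t$. By (S7), the optimality condition for the Lasso reads

$$\Delta_t=\Psi_{\lambda_{t-1}}\big(I^{1/2}\bar G_t+O(t^{-0.6})\big).$$

Since $I^{1/2}\bar G_t=\langle e,\bar G_t\rangle Ih^*+I^{1/2}\bar G_t^\perp$, identity (S10) and the Lipschitz bound give

$$\big\|\Delta_t-\langle e,\bar G_t\rangle h^*-\lambda_{t-1}\zeta\big\|\le C\|\bar G_t^\perp\|+O(t^{-0.6}).$$

Apply $\phi$, drop the nonnegative term $\lambda_{t-1}\phi(\zeta)$, and use $N\ge\phi$ in (S8). This proves (S11).

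Summing gives $V_T\ge Y_T-o(b_T)$ on $\mathcal E$, with $\kappa=\kappa_S$. Lemma S4 with $\gamma=2$ yields Low($\sqrt2\,\kappa_S$), and Lemma S2 completes the proof. ∎
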